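# Coded Model Dispersal: The Exact Latency–Payload Tradeoff of Global Aggregation on a Ring of Satellite-Served Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedMeld trains a model across $M$ ground regions on a ring by letting satellites carry parameters from each region to the next. It keeps $M$ full models in flight at every hop. We determine how little must be carried if every region is to hold the exact sum of all regional models by a deadline. Models are $q$-bit vectors of modular integers, message lengths are fixed in advance, and flights join adjacent regions according to any timetable that makes the task feasible. For $M\ge3$, the least total payload is $[M+M(M-2)/\min\{\rho,M\}]q$, up to padding of fewer than $M$ coordinates. Here $\rho$ is the rotation number of a map read off the timetable. The lower bound covers nonlinear and randomized protocols, and an explicit linear code attains it. For evenly spaced regions on one orbit and a deadline of $T$ hops, with $M-1\le T\le 2M-2$, the optimum is $MTq/(T-M+2)$. We also show that no coding scheme on any point-to-point network uses less than the $2(M-1)q$ bits of Ring Allreduce. Under a deadline, however, coding does help: the best uncoded scheme needs exactly $[M+(M-2)\lceil M/\rho\rceil]q$ bits, which can exceed the optimum by a factor approaching $3/2$.

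## I. Introduction

Low Earth orbit satellites can act as parameter servers for federated learning (FL) in places without a terrestrial network. A satellite covers a limited area, so the models of different regions still have to be combined. One solution is Ring Allreduce over inter-satellite links (ISLs), as in [2]. Chen, Chen, and Huang [1] observed that the motion of the satellites can replace these links. In their FedMeld framework, $M$ regions lie along an orbit. A store-carry-forward (SCF) satellite takes each region's model to the next region, where it is mixed with the local one. After $M-1$ hops, every region has been influenced by all the others, which they call global model fusion.

The two schemes work at very different operating points. For a $q$-bit model, FedMeld moves $M(M-1)q$ bits between regions in $M-1$ hops and leaves each region with its own weighted average. Ring Allreduce moves $2(M-1)q$ bits and gives every region the exact sum, but it takes $2(M-1)$ hops. When a hop is a satellite flight, the difference in latency is almost a full orbit. It is therefore important to know what lies between these points, and whether either can be improved.

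Earlier work takes two approaches. The first treats data items as indivisible. The count of $2(M-1)$ messages goes back to one-way gossip [3], and Patarasuk and Yuan [4] proved Ring Allreduce bandwidth-optimal among protocols that move and reduce each coordinate separately. In this uncoded setting, latency–bandwidth frontiers have been computed for individual topologies [5], and minimum-weight temporally connected subgraphs of cycles can be approximated within a factor of two [6].

The second approach allows arbitrary codes. The task then becomes a sum-network problem, a class that is in general as hard as general network coding [7]. The standard converse is the cut-set bound [8]. For Allreduce without a deadline, Zhou and Sun [9] give a cut-set bound and a reduce-then-broadcast scheme that are within a factor of two on cyclic networks. Exact rates are known for secure aggregation on a ring when each user needs only its neighbors' sum [10]. We are not aware of an exact result for global aggregation on a ring that allows arbitrary codes, with or without a deadline.

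We address two questions: 1) What is the least payload that achieves global aggregation on a given satellite timetable? 2) Is coding needed to achieve it? There are two obstacles. **First**, a cut-set bound cannot separate the bits that build the sum from the bits that deliver it. On a one-way ring without a deadline it gives only $Mq$. **Second**, regions may be unevenly spaced, as noted in [1], and satellites may pass in both directions, so there is no symmetry to average over. Our contributions are the following.

- **Coded dispersal with a matching converse:** For every feasible timetable on a ring of $M\ge3$ regions, we find the least payload of exact modular aggregation with fixed message lengths, up to padding (Theorems 1 and 3). It depends on the timetable through a single number.

- **Optimality of Ring Allreduce among all codes:** On any point-to-point network and for any deadline, exact aggregation needs $2(M-1)q$ bits (Theorem 2). This removes the no-coding restriction of [4] for total traffic and closes the gap left by the cut-set bound on the one-way ring.

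- **The value of coding and the limit of FedMeld-style fusion:** We find the exact optimum among uncoded protocols (Theorem 4). For evenly spaced regions on one orbit and at most $2M-2$ hops, we also show that merely letting every model fully influence every region costs as much as exact aggregation (Proposition 1).

These results concern the aggregation step. They do not bound the training loss.

Section II sets up the problem. Section III gives the algorithm and the converse, and Section IV derives the resulting tradeoffs. Section V evaluates them numerically, and Section VI concludes. Table I lists the main symbols.

**Table I. Main notation**

| Notation | Definition |
|---|---|
| $X_i,\ S,\ q$ | Model of region $i$, sum of all models, and model size in bits |
| $\mathcal E,\ Y_e,\ P$ | Flight plan, message on flight $e$, and total payload |
| $[u_i,v_i]$ | Sites that can reach site $i$ by the deadline |
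| $\psi,\ \rho$ | Service map and service span |
| $V_i,\ \omega_e,\ \Omega$ | View of region $i$, overhead of flight $e$, and total overhead |

## II. Models and Metrics

Logarithms are to base 2. For integers $a,b$, we write $[a,b]$ for the set of integers from $a$ to $b$.

### A. Aggregation Model

There are $M\ge3$ regions, indexed modulo $M$. A region and its current serving satellite form one node. After local training and averaging, region $i$ holds a model $X_i\in\mathbb Z_Q^d$, where $Q\ge2$. Its size is $q=d\log Q$ bits. Every region must output

$$S=X_1+\dots+X_M .$$

With fixed-point parameters and a large enough modulus, $S$ yields the global average by which [1] measures performance. Real-valued models are treated in Remark 2.

### B. Communication Model

A *flight plan* $\mathcal E$ is a finite set of flights. Each flight goes from a region $i$ to $i+1$ (*forward*) or to $i-1$ (*backward*). It has a departure time and a strictly later arrival time, both between time 0 and the deadline. The plan is otherwise arbitrary.

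A *protocol* assigns to each flight $e$ a finite alphabet $\mathcal Y_e$, fixed in advance, and a message $Y_e\in\mathcal Y_e$. The message may be any function of the origin's model, the messages that have reached the origin by the departure time, and a shared random seed independent of the models. Each region computes its output from its model, the seed, and all messages it receives.

Storage and computation are unlimited. Whatever a satellite holds on leaving a region is the message of that flight, so on-board processing and carrying over several hops are included.

Two plans serve as examples. In the *one-way plan with $T$ slots*, every region has one forward flight from time $t-1$ to time $t$, for $t=1,\dots,T$. This is the pattern of FedMeld, with one slot per mix cycle. The *two-way plan* adds the corresponding backward flights.

### C. Performance Metric

The *payload* of a protocol is

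$$P=\sum_{e\in\mathcal E}\log|\mathcal Y_e| .$$

It counts the bits moved between regions, once per hop, whether they are carried or sent over an ISL. Traffic inside a region, including that between clients and their serving satellite, is not counted.

A protocol is *exact* if every output equals $S$ for all models. It has *error at most $\varepsilon\le1/2$* if, for independent uniform models, each region is wrong with probability at most $\varepsilon$. We put $\phi=h(\varepsilon)+\varepsilon q$, where $h$ is the binary entropy. Thus $\phi=0$ for exact protocols.

## III. Coded Dispersal Algorithm and Payload Analysis

We first extract the relevant parameter from a flight plan. We then give the algorithm and prove that it is optimal.

### A. Service Span of a Flight Plan

Unroll the ring into a line. *Site* $c\in\mathbb Z$ is a copy of region $c\bmod M$ and holds that region's model, also written $X_c$. A flight has one *copy* leaving each copy of its origin, and all these copies carry the same message.

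A *journey* is a possibly empty sequence of flight copies, each leaving the site where the previous one arrived, no earlier than that arrival. A suffix of a journey is a journey. Hence the sites with a journey to site $i$ form a finite interval $[u_i,v_i]$ containing $i$.

Clearly $u_{i+M}=u_i+M$ and $v_{i+M}=v_i+M$. Both sequences are nondecreasing. Indeed, either $u_{i+1}=i+1>u_i$, or a journey from $u_{i+1}$ to $i+1$ passes through $i$. The argument for $v_i$ is symmetric.

The plan is *feasible* if $v_i-u_i\ge M-1$ for all $i$. Otherwise some region's output does not depend on some model, and exact aggregation is impossible. We assume feasibility from now on.

**Definition 1 (Service span).** An arc $[a,b]$ with $a\le b$ is *servable* if $u_b\le v_a-M+1$. In words, some $M$ consecutive sites can all reach every site of the arc. The *service map* and the *service span* are

$$\psi(a)=\min\{b:\ u_b>v_a-M+1\},\qquad \rho=\lim_{t\to\infty}\frac{\psi^{t}(0)}{t},\tag{1}$$

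where $\psi^t$ is the $t$-th iterate.

Thus $[a,b]$ is servable exactly when $b<\psi(a)$, and $\rho$ is the mean length of the longest servable arcs laid end to end. It is Poincaré's rotation number of $\psi$, measured in regions. The following standard fact shows that the limit exists.

**Lemma 1.** There are integers $1\le n\le M$ and $k\ge1$ and a strictly increasing sequence of sites $(p_s)_{s\in\mathbb Z}$ such that

$$p_{s+n}=p_s+M,\qquad \psi(p_s)=p_{s+k}.\tag{2}$$

For any such sequence, $\rho=Mk/n$.

*Proof.* Given in Appendix A. ∎

We will show that the optimal payload, in units of $q$, is

$$C^\star=M+\frac{M(M-2)}{\min\{\rho,M\}}.\tag{3}$$

### B. Coded Dispersal Algorithm

The algorithm has two ingredients. The first delivers one sum to one arc.

**Lemma 2.** Suppose that each region holds one block, all blocks have the same length, and $[a,b]$ is servable. Then the sum of the $M$ blocks can be delivered to all regions of the arc with $(M-2)+(b-a+1)$ block transmissions.

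*Proof.* Given in Appendix A. ∎

The second lets a region decode from the arcs that happen to cover it. It is a code for a wrap-around burst of erasures, as constructed by Hollmann and Tolhuizen [11]. We need it over the integers.

**Lemma 3.** For $1\le k\le n$, there is a $k\times n$ matrix $G$ with entries in $\{0,1\}$ in which any $k$ cyclically consecutive columns have determinant $\pm1$.

*Proof.* Given in Appendix A. ∎

Linear encoding commutes with summation, a fact also used in gradient coding [12]. Each coded block can therefore be summed along its own route.

> **Algorithm 1: Coded Dispersal**
>
> **Input:** A feasible plan, and $n,k,(p_s)$ as in Lemma 1.
>
> 1. If $k\ge n$, apply Lemma 2 to the whole models and the arc $[p_0,p_0+M-1]$, and stop.
> 2. Region $i$ cuts $X_i$ into $k$ equal blocks $X_{i,1},\dots,X_{i,k}$. It forms the coded blocks $x_{i,s}=\sum_m G_{ms}X_{i,m}$ for $s=0,\dots,n-1$.
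> 3. For all $s$ in parallel, use Lemma 2 to deliver $\sum_i x_{i,s}$ to the arc $[p_s,p_{s+k}-1]$. Blocks assigned to the same flight are concatenated.
> 4. Each region recovers $S$ from the $k$ coded sums delivered to it.

**Theorem 1 (Achievable payload).** On a feasible plan, Algorithm 1 is exact. Its payload is $C^\star q$ if $k\ge n$ or if $k$ divides $d$. Otherwise the same holds after padding each model with fewer than $M$ zero coordinates.

*Proof.* If $k\ge n$, then $\rho\ge M$ and $\psi(p_0)=p_k\ge p_0+M$. The arc in Step 1 is servable and costs $2(M-1)q=C^\star q$.

Let $k<n$. The arcs in Step 3 are servable by (2). A site $i$ with $p_s\le i<p_{s+1}$ lies in the arcs with indices $s-k+1,\dots,s$. Its region thus learns the image of $S$ under $k$ cyclically consecutive columns of $G$. These columns have an integer inverse, so it recovers $S$.

Each region is covered $k$ times, so the $n$ arcs have total length $kM$. By Lemma 2, the payload is $[n(M-2)+kM]\,q/k=C^\star q$. ∎

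**Remark 1 (A small example).** Take the one-way plan with $M=T=3$, and split each model into halves $(a_i,b_i)$. The three satellites accumulate $\sum a_i$, $\sum b_i$, and $\sum(a_i+b_i)$. Each sum is complete after two hops and reaches one more region on the third. Every region gets two of the three sums and decodes. The payload is $4.5q$, whereas uncoded protocols need $5q$ by Theorem 4.

### C. Converse Analysis

Let the models be independent and uniform. All entropies and independence statements are conditional on the seed, which we omit from the notation.

Order the flights by arrival time, with ties broken in a fixed way, and call this order $\prec$. A message depends only on its sender's model and on messages that precede it. The *view* $V_i$ consists of $X_i$ and all messages received by region $i$. A superscript $\prec e$ removes from a list all messages that do not precede $e$. Fano's inequality gives

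$$H(S\mid V_i)\le\phi .\tag{4}$$

**Definition 2 (Overhead).** For a flight $e$ into region $i$, let

$$\omega_e=H(Y_e\mid V_i^{\prec e},S),\qquad \Omega=\sum_{e}\omega_e .$$

The overhead is the part of a message that would still be new to a receiver who already knew the sum.

**Lemma 4.** Every protocol with error at most $\varepsilon$ satisfies $P\ge M(q-\phi)+\Omega$.

*Proof.* The payload entering region $i$ is at least

$$H(V_i\mid X_i)=I(V_i;S\mid X_i)+H(V_i\mid X_i,S).$$

The first term is at least $q-\phi$ by (4), since $S$ is uniform and independent of $X_i$. By the chain rule, the second is the total overhead of the flights into $i$. Now sum over $i$. ∎

The next lemma shows that overhead cannot be avoided, however long the deadline is.

**Lemma 5.** Every protocol with error at most $\varepsilon$ satisfies $\Omega\ge(M-2)(q-2\phi)$. This holds even if flights may join arbitrary pairs of regions.

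*Proof.* Given in Appendix B. ∎

The proof of Lemma 4 does not use the ring either, so the two lemmas give the following.

**Theorem 2 (Converse for any network).** If flights may join arbitrary pairs of regions, every protocol with error at most $\varepsilon$ still satisfies $P\ge2(M-1)(q-2\phi)$.

The bound also covers helpers without a model, such as ground stations. A helper can be merged into a region without increasing the payload.

To account for the deadline, we locate the overhead on the ring. Give each flight copy $e$ a *label*:

- If $e$ is forward, its label is the leftmost site at which a journey ending with $e$ can start.
- If $e$ is backward, its label is the rightmost such site, minus $M-1$.

Let $\Omega_z$ be the total overhead of the copies with label $z$, where a copy has the overhead of its flight. Shifting a copy by $M$ shifts its label by $M$. Hence

$$\Omega_{z+M}=\Omega_z,\qquad \sum_{z=1}^{M}\Omega_z=\Omega .\tag{5}$$

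The key step is that each destination forces the whole bound of Lemma 5 within its own window of labels.

**Lemma 6.** For every protocol with error at most $\varepsilon$ and every site $i$,

$$\sum_{z=u_i}^{v_i-M+1}\Omega_z\ \ge\ (M-2)(q-2\phi).$$

*Proof.* Given in Appendix C. ∎

**Theorem 3 (Converse under a deadline).** On a feasible plan, every protocol with error at most $\varepsilon$ satisfies $P\ge C^\star(q-2\phi)$. In particular, every exact protocol has $P\ge C^\star q$.

*Proof.* We may assume $q\ge2\phi$. Let $J_a=[u_a,v_a-M+1]$. By (1), $J_{\psi(a)}$ lies strictly to the right of $J_a$. By (2), $\psi^n(p_0)=p_0+kM$.

So the $n$ windows $J_{p_0},J_{p_k},\dots,J_{p_{(n-1)k}}$ are disjoint and lie in $[u_{p_0},u_{p_0}+kM-1]$. Lemma 6 and (5) give

$$k\Omega\ge n(M-2)(q-2\phi).$$

Since $n/k=M/\rho$, this and Lemma 5 yield $\Omega\ge\max\{M/\rho,1\}(M-2)(q-2\phi)$. Lemma 4 completes the proof. ∎

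**Remark 2 (Real-valued models).** Suppose that all coordinates are real numbers between 0 and 1. Each region must always output the average to within $\xi\le1/(6M)$ in every coordinate. Under the divisibility condition of Theorem 1, the least payload is

$$C^\star d\,[\log(1/\xi)+O(\log M)].$$

For the upper bound, round to multiples of $1/\lceil1/\xi\rceil$ and add the numerators modulo $M\lceil1/\xi\rceil+1$. For the lower bound, restrict the coordinates to multiples of $1/Q$ with $Q=\lfloor1/(3M\xi)\rfloor$. The output then determines the integer sums of the numerators, so Theorem 3 applies.

## IV. Latency–Payload Optimization

We now specialize (3) to single rings with regular timetables, find what is lost without coding, and return to FedMeld.

### A. Optimal Payload for a Given Deadline

The one-way plan has $[u_i,v_i]=[i-T,i]$, so $\rho=T-M+2$. The two-way plan has $[u_i,v_i]=[i-T,i+T]$, so $\rho=2T-M+2$.

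**Corollary 1.** The one-way plan is feasible exactly when $T\ge M-1$, and then

$$C^\star=\begin{cases}\dfrac{MT}{T-M+2},& T\le 2M-2,\\[2mm] 2(M-1),& T\ge 2M-2.\end{cases}\tag{6}$$

The same statement holds for the two-way plan with $T$ replaced by $2T$.

In both plans, when $\rho<M$ we may take $p_s=s$, $n=M$, and $k=\rho$. If $\rho$ divides $d$, every flight then carries exactly $q/\rho$ bits, so the largest load is also minimal.

**Remark 3 (Uneven spacing).** Suppose that one satellite leaves each region at time 0 and keeps flying forward, with period $T_{\rm orb}$. Let $\theta_c$ be the position of site $c$, measured in flight time, and let $T_{\max}$ be the deadline. Then $[a,b]$ is servable exactly when $\theta_b-\theta_{a+1}\le T_{\max}-T_{\rm orb}$. The optimal payload is thus set by how many regions fit into the time left after one orbit.

### B. Optimal Uncoded Protocols

Call a protocol *uncoded* if each message is a list of symbols of $\mathbb Z_Q$, each tagged in advance with one coordinate. A symbol may depend only on that coordinate of the sender's model and on received symbols with the same tag. This covers Ring Allreduce and all schemes that cut the model into chunks and forward partial sums.

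**Theorem 4 (Uncoded optimum).** On a feasible plan, the least payload of an exact uncoded protocol is

$$\big[M+(M-2)\lceil M/\rho\rceil\big]\,q .$$

*Proof.* Given in Appendix D. ∎

**Remark 4 (Coding gain).** Coding removes the ceiling when $\rho<M$. The same rounding separates integer from fractional solutions in cyclic covering problems [13]. The ratio of the two optima is at most $1+(M-2)/(2M-2)<3/2$.

It tends to $3/2$ as $M\to\infty$ on the one-way plan with $T=2M-3$. Finishing one slot before Ring Allreduce costs $(3M-4)q$ without coding, but less than $(2M-1)q$ with it.

### C. Implications for FedMeld

FedMeld asks for less than the exact sum: every model should influence every region. To formalize this, call a deterministic protocol *fusing* if, for all $i\ne j$, the output of region $i$ is an injective function of $X_j$ whenever the other models are fixed. Different regions may output different combinations. A cut-set argument shows that this relaxation saves nothing on the one-way plan when $T\le2M-2$.

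**Proposition 1.** On the one-way plan with $T\ge M-1$, every fusing protocol has $P\ge MTq/(T-M+2)$.

*Proof.* Fix a region $j$, the other models, and a set $\mathcal T$ of $T-M+2$ slots. A marker starts at $j$, rests during the slots in $\mathcal T$, and advances by one region in every other slot. It ends at $j+M-2$.

Consider the regions after the marker, up to $j+M-1$. This set only shrinks. A message from outside reaches a region that remains in the set only when the marker rests, and only on the flight leaving the marker. So the output of region $j+M-1$ is a function of these $|\mathcal T|$ messages. By injectivity, they have at least $q$ bits in total.

Now choose $j$ and $\mathcal T$ uniformly at random. Each flight is selected with probability $|\mathcal T|/(MT)$, which proves the bound. ∎

**Remark 5 (Room for improvement).** FedMeld's payload of $M(M-1)q$ is optimal for fusion in exactly $M-1$ slots, but the same payload suffices for the exact sum. One extra slot lowers the optimum to $M^2q/2$.

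With training paused, mixing with ratio $\alpha$ multiplies the first Fourier mode of the disagreement by a factor of modulus $|1-\alpha+\alpha e^{2\pi\mathrm i/M}|\ge\cos(\pi/M)$. Even halving that mode therefore takes at least of order $M^2$ slots and $M^3q$ bits.

## V. Numerical Results

Table II evaluates the formulas on the one-way plan with $M=8$, the number of regions in the experiments of [1]. No training experiment is involved. The last row is $\cos^T(\pi/8)$, the worst-case fraction of the disagreement left by $T$ FedMeld mixings with the best ratio and with training paused. The coded and uncoded protocols leave none.

**Table II. Payload in units of $q$, and FedMeld's residual, for $M=8$**

| Slots $T$ | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|
| Optimal payload | 56 | 32 | 24 | 20 | 17.6 | 16 | 14.86 | 14 |
| Best uncoded payload | 56 | 32 | 26 | 20 | 20 | 20 | 20 | 14 |
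| FedMeld payload | 56 | 64 | 72 | 80 | 88 | 96 | 104 | 112 |
| FedMeld residual | 0.57 | 0.53 | 0.49 | 0.45 | 0.42 | 0.39 | 0.36 | 0.33 |

Most of the saving comes from the first few extra slots. From $T=10$ to $T=13$, only coded protocols gain from the additional time.

## VI. Conclusion

We determined the least payload with which SCF satellites can give every region on a ring the exact modular sum by a deadline. It depends on the timetable only through the service span. Coding across coordinates reduces the payload exactly when $\rho<M$ and $M/\rho$ is not an integer, padding aside. No deadline, topology, or code lowers it below that of Ring Allreduce.

Several problems remain open. The converse under a deadline relies on the ring, so regions spread over crossing orbital planes need new arguments. Counting ground-link bits instead of carried bits gives a different problem. The tradeoff for coarse averaging interleaved with training is also not settled here.

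## Appendix A: Proofs of Lemmas 1–3

**Lemma 1.** The map $\psi$ is nondecreasing and satisfies $\psi(a+M)=\psi(a)+M$. Feasibility gives $\psi(a)>a$.

The map induced on residues modulo $M$ has a cycle, say of length $n$. List the integers whose residues lie on this cycle in increasing order as $(p_s)$. Then $p_{s+n}=p_s+M$. The map $\psi$ is an order-preserving bijection of this set, so it shifts the index by a constant $k\ge1$.

For any sequence satisfying (2), $\psi^t(p_s)/t=p_{s+tk}/t\to Mk/n$. Site 0 lies between two of the $p_s$, so its iterates have the same limit by monotonicity. ∎

**Lemma 2.** Let $z=\max\{u_b,\ a-M+1\}$ and $z'=z+M-1$. Since the arc is servable, $u_b\le z\le b$ and $a\le z'\le v_a$. So there are journeys from $z$ to $b$ and from $z'$ to $a$. After loops are replaced by waiting, they consist of $b-z$ forward copies and $z'-a$ backward copies, respectively.

Write $x_c$ for the block at site $c$. On the first journey, site $c$ sends $x_z+\dots+x_{\min\{c,z'\}}$. On the second, it sends $x_{\max\{c,z\}}+\dots+x_{z'}$.

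A site of the arc that lies in $[z,z']$ adds its own block to the partial sums it receives. A site of the arc outside $[z,z']$ receives the complete sum. The number of transmissions is $(b-z)+(z'-a)=M-1+b-a$. ∎

**Lemma 3.** For $n=k$, take $G=I_k$. For $m\ge1$, call a $k\times m$ zero-one matrix $D$ *good* if $G=[I_k\ D]$ has the required property. Expanding along the columns taken from $I_k$ shows that $D$ is good exactly when the following minors are all $\pm1$:

- the upper-left and lower-right minors of each order $t\le\min\{k,m\}$;
- the minors of order $\min\{k,m\}$ with consecutive rows and consecutive columns.

Hence the transpose of a good matrix is good.

If $D$ is good, so is $[I_k\ D]$. Indeed, $k$ cyclically consecutive columns of $[I_k\ I_k\ D]$ either form a permutation matrix or also occur cyclically consecutively in $[I_k\ D]$.

Identity matrices are good. Starting from them, these two operations reach every size $k\times m$, by reversing Euclid's algorithm. ∎

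## Appendix B: Proof of Lemma 5

Let $\Pi$ be the list of all messages, and let $S_l=S-X_l$. Each message is a function of one model and of earlier messages. So the set of inputs producing a given prefix of $\Pi$ is a product set, and the models remain independent given that prefix. This is the rectangle property of communication protocols [14].

Consider a flight $e$ from $j$ to $i$, and put

$$\Delta_l=I(Y_e;S_l\mid\Pi^{\prec e}),\qquad \Delta=I(Y_e;S\mid\Pi^{\prec e}).$$

For $l\ne j$, the model $X_l$ is independent of $(Y_e,S_l)$ given $\Pi^{\prec e}$. This has two consequences:

$$\omega_e\ge H(Y_e\mid\Pi^{\prec e},X_i,S_i)=H(Y_e\mid\Pi^{\prec e})-\Delta_i,$$

$$\Delta\le I(Y_e;S_l,X_l\mid\Pi^{\prec e})=\Delta_l\qquad(l\ne j).$$

Apply the second inequality to the $M-2$ indices $l\notin\{i,j\}$, and use $\Delta_j\ge0$. This gives $\Delta_i\le\sum_l\Delta_l-(M-2)\Delta$, an expression that no longer refers to the sender or the receiver.

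Insert this into the first inequality and sum over $e$. By the chain rule,

$$\Omega\ge H(\Pi)-\sum_l I(\Pi;S_l)+(M-2)\,I(\Pi;S).$$

Conditional independence gives $H(\Pi)=Mq-\sum_lH(X_l\mid\Pi)$. Since $S$ and all $S_l$ are uniform, we obtain

$$\Omega\ge\sum_l\big[H(S_l\mid\Pi)-H(X_{l+1}\mid\Pi)\big]+(M-2)\big[q-H(S\mid\Pi)\big].\tag{7}$$

A sum of independent group elements has at least the entropy of each summand. Together with (4), this gives

$$H(X_{l+1}\mid\Pi)\le H(S_l\mid\Pi)=H(S\mid\Pi,X_l)\le\phi .$$

So the sum in (7) is nonnegative, and $H(S\mid\Pi)\le H(S_1\mid\Pi)+H(X_1\mid\Pi)\le2\phi$. The lemma follows. ∎

## Appendix C: Proof of Lemma 6

Fix the site $i$, and put

$$u=u_i,\qquad v=v_i,\qquad \ell=v-M+1,\qquad r=u+M-1.$$

Feasibility gives $u\le\ell$ and $r\le v$. If $\ell\ge r$, the window $[u,\ell]$ contains a full period, and the claim follows from (5) and Lemma 5.

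Assume $\ell<r$. Since $\ell+M=v+1$ and $r-M=u-1$, the following holds.

**(F)** Within $[u,v]$, the model $X_\ell$ is held only by site $\ell$, and $X_r$ only by site $r$.

We write $X_{-j}$ for the models of all regions except $j\bmod M$. We write $Z_{a,b}$ for those of all regions except $a\bmod M$ and $b\bmod M$.

We also use a standard fact from secret-key agreement [15]. If $Y$ is a function of $(A,C)$ or of $(B,C)$, then the chain rule gives

$$I(A;B\mid C,Y)\le I(A;B\mid C).\tag{8}$$

**Setup.** Let $\mathcal C$ be the set of flight copies that lie on a journey to site $i$. They all start and end in $[u,v]$. From now on, only messages on copies in $\mathcal C$ are considered. Extend $\prec$ to $\mathcal C$, ordering copies of the same flight arbitrarily.

If a copy into site $c$ belongs to $\mathcal C$, so does every copy into $c$ that arrives no later. Let $W_c$ consist of $X_c$ and the messages into $c$. Then $W_i=V_i$, and $\omega_e=H(Y_e\mid W_c^{\prec e},S)$ for each $e\in\mathcal C$ into $c$.

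Every copy that reaches the origin of some $e\in\mathcal C$ by its departure also lies in $\mathcal C$ and precedes $e$. Induction along $\prec$ therefore gives the following.

**(L1)** A message $Y_e$ sent from a site in a set $B\subseteq[u,v]$ is a function of the models in $B$ and of the messages preceding $e$ that enter $B$ from outside.

Applying (L1) to $\{c\}$ and to the sites on one side of $c$ gives the next statement. Its mirror image also holds.

**(L2)** A backward message $Y_e$ into $c$ is a function of $W_c^{\prec e}$ and the models in $[c+1,v]$. If $i\ge c$, then $V_i$ is a function of $W_c$ and those models.

Call a copy in $\mathcal C$ *counted* if its label lies in $[u,\ell]$. Every journey ending with a copy in $\mathcal C$ starts in $[u,v]$. So a forward copy is uncounted exactly when all journeys ending with it start to the right of $\ell$. A backward copy is uncounted exactly when they all start to the left of $r$. These conditions are mirror images of each other.

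Let $\gamma_c$ be the total overhead of the counted copies into $c$. It suffices to prove

$$\sum_{c=u+1}^{v-1}\gamma_c\ge(M-2)(q-\phi).\tag{9}$$

**Step 1: Overhead bounds what a site knows about one model.** For $u<c<v$, put $a=\min\{c-1,\ell\}$ and $b=\max\{c+1,r\}$. We claim that

$$\gamma_c\ge\max\big\{I(X_a;W_c\mid Z_{a,b}),\ I(X_b;W_c\mid Z_{a,b})\big\}.\tag{10}$$

The pair $(a,b)$ is one of $(c-1,r)$, $(\ell,r)$, and $(\ell,c+1)$. Hence $a<c<b$ and $b-a\le M-1$. So $a$ and $b$ are different regions, and $Z_{a,b}$ contains the model of every site strictly between them, including $X_c$.

Let $e$ be an uncounted forward copy into $c$. Trace the dependencies of $Y_e$ back in time, stopping at messages sent by $c$. Every other site that is met lies to the left of $c$ and starts a journey ending with $e$. It therefore lies in $[\ell+1,c-1]$. Thus $Y_e$ is a function of $(Z_{a,b},W_c^{\prec e})$. The same holds for uncounted backward copies.

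In the chain rule for $H(W_c\mid Z_{a,b},S)$, the uncounted copies thus contribute zero, and a counted copy $e$ contributes at most $\omega_e$. Since $X_a$ is independent of $(Z_{a,b},S)$,

$$I(X_a;W_c\mid Z_{a,b})\le I(X_a;W_c\mid Z_{a,b},S)\le H(W_c\mid Z_{a,b},S)\le\gamma_c .$$

The same argument applies to $X_b$, which proves (10).

**Step 2: Inner sites.** We show that $\gamma_c\ge q-\phi$ for $\ell<c<r$. Put $Z=Z_{\ell,r}$.

By (F) and (L2), each message into $c$ is a function of $(Z,W_c^{\prec e})$ and just one of $X_\ell$ and $X_r$. Repeated use of (8) gives $I(X_\ell;X_r\mid Z,W_c)=0$.

By symmetry, assume $i\ge c$. Then $V_i$ is a function of $(X_r,Z,W_c)$. Given $(X_r,Z)$, the sum $S$ determines $X_\ell$. So (4) and (10) give

$$q-\phi\le I(X_\ell;W_c,X_r\mid Z)=I(X_\ell;W_c\mid Z)\le\gamma_c .$$

**Step 3: Outer sites, in pairs.** Fix $j\in[u,\ell-1]$, and put $c=j+1$ and $c'=j+M-1$. Then $u<c\le\ell<r\le c'<v$. We show that

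$$\gamma_c+\gamma_{c'}\ge q-\phi .\tag{11}$$

The sites of $B=[c,c']$ hold exactly the models $X_{-j}$. Let $\mathcal A$ be the set of forward copies into $c$, and let $\mathcal A'$ be the set of backward copies into $c'$. These are the only copies entering $B$. Let $U$ be the list of their messages, and put

$$\eta_e=H(Y_e\mid X_{-j},U^{\prec e}),\qquad e\in\mathcal A\cup\mathcal A'.$$

Take $e\in\mathcal A$. By (L1), $W_c^{\prec e}$ is a function of $(X_{-j},U^{\prec e})$. By (F) and (L2), $Y_e$ is a function of $(X_j,Z_{j,r},W_c^{\prec e})$. Hence

$$\eta_e\le H(Y_e\mid Z_{j,r},W_c^{\prec e})=I(X_j;Y_e\mid Z_{j,r},W_c^{\prec e}).$$

By the chain rule, the right sides sum to at most $I(X_j;W_c\mid Z_{j,r})$. Now apply (10), where $(a,b)=(j,r)$. The mirror argument applies at $c'$, where $(a,b)=(\ell,j+M)$. We get

$$\sum_{e\in\mathcal A}\eta_e\le\gamma_c,\qquad \sum_{e\in\mathcal A'}\eta_e\le\gamma_{c'}.\tag{12}$$

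*Case 1: $i\in B$.* By (L1), $V_i$ is a function of $(X_{-j},U)$. So (4) gives

$$q-\phi\le I(X_j;U\mid X_{-j})\le H(U\mid X_{-j})=\sum_{e\in\mathcal A\cup\mathcal A'}\eta_e,$$

and (11) follows from (12).

*Case 2: $i\notin B$.* By symmetry, assume $i>c'$. Put $Z=Z_{\ell,j+M}$ and $W=W_{c'}$, and note that $(X_\ell,Z)$ is $X_{-j}$. By (F) and (L2), $V_i$ is a function of $(X_j,Z,W)$. So (4) gives

$$q-\phi\le I(X_\ell;W\mid Z)+I(X_\ell;X_j\mid Z,W).\tag{13}$$

The first term is at most $\gamma_{c'}$ by (10).

For the second term, let $A$ be the list of messages on $\mathcal A$. Reveal the messages of $A$ and $W$ in the order $\prec$, and follow the quantity

$$\Phi=I(X_\ell,\tilde A;\,X_j\mid Z,\tilde W),$$

where $\tilde A$ and $\tilde W$ are the parts revealed so far. Initially $\Phi=0$, because $X_{c'}$ is part of $Z$. There are three kinds of step.

- A backward message into $c'$ is a function of $(X_j,Z,\tilde W)$, by (F) and (L2). By (8), it does not increase $\Phi$.
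- A forward message into $c'$ is a function of $(X_\ell,\tilde A,Z,\tilde W)$, by (L1) for $B$. By (8), it does not increase $\Phi$.
- A message on $e\in\mathcal A$ increases $\Phi$ by at most $H(Y_e\mid X_\ell,\tilde A,Z,\tilde W)$. This is at most $\eta_e$, because $(\tilde A,\tilde W)$ contains $U^{\prec e}$.

The second term of (13) is at most the final value of $\Phi$, which is at most $\gamma_c$ by (12). This proves (11).

**Step 4: Summation.** Step 2 covers $r-\ell-1$ sites, and Step 3 covers $\ell-u$ pairs. Together they partition $[u+1,v-1]$ into $r-u-1=M-2$ groups. Each group contributes at least $q-\phi$, which proves (9). ∎

## Appendix D: Proof of Theorem 4

**Achievability.** Let $\tau=\lceil n/k\rceil=\lceil M/\rho\rceil$. Take the arcs $[p_{tk},p_{(t+1)k}-1]$ for $0\le t<\tau$, and cut the last one off at $p_0+M-1$. They are servable and partition the ring. Applying Lemma 2 to the whole models on each arc gives an uncoded protocol with payload $[(M-2)\tau+M]q$.

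**Converse.** Fix a coordinate. The flights carrying a symbol with its tag form a plan $\mathcal E'\subseteq\mathcal E$. This plan is feasible, since otherwise some region's view would not depend on that coordinate of some model. It suffices to show that $|\mathcal E'|\ge(M-2)\tau+M$.

Define $u'_i$, $v'_i$, and the labels with respect to $\mathcal E'$. For each site $i$, let $b(i)$ be the largest $b$ with $u'_b=u'_i$. Let $a(i)$ be the smallest $a$ with $v'_a=v'_i$. The arc $K_i=[a(i),b(i)]$ contains $i$. It is servable in $\mathcal E$, because

$$u_{b(i)}\le u'_i\le v'_i-M+1\le v_{a(i)}-M+1 .$$

A loop-free journey in $\mathcal E'$ from $u'_i$ to $b(i)$ uses $b(i)-u'_i$ forward copies. Each has label exactly $u'_i$, since a smaller label would let a site further left reach $b(i)$. Likewise, there are $v'_i-a(i)$ backward copies with label $v'_i-M+1$. Different copies of one flight have different labels, so these copies belong to distinct flights. Their number is

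$$(v'_i-u'_i)+(b(i)-a(i))\ge(M-2)+|K_i| .\tag{14}$$

Choose an inclusion-minimal set $\mathcal I$ of sites whose arcs $K_i$ cover all residues modulo $M$. Suppose that two of its sites had values $u'_i$ that agree modulo $M$. After a shift by a multiple of $M$, their arcs would share a right endpoint, so one would contain the other. This contradicts minimality. The same reasoning applies to the values $v'_i$.

The flights counted in (14) for different $i\in\mathcal I$ are therefore distinct. Summing gives $|\mathcal E'|\ge(M-2)|\mathcal I|+M$.

Finally, a servable arc cannot contain both $p_s$ and $p_{s+k}=\psi(p_s)$, so it contains at most $k$ of the points $p_s$. These points occupy $n$ residues, all of which are covered. Hence $|\mathcal I|\ge\lceil n/k\rceil=\tau$. ∎
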